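\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Space-Time Methods for Localized Heat Control with a Terminal Target:
The sharp number of degrees of freedom in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

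\begin{document}
\maketitle

\begin{abstract}
We study the heat equation with Robin boundary conditions on a smooth bounded domain of dimension $n\ge2$. The control acts on a part of the boundary, or on a subdomain whose boundary has a smooth piece inside the domain. The cost consists of a terminal tracking term and an $L_2$-regularization with parameter $\lambda$. There are no control or state constraints. We determine how many degrees of freedom in time a stable tensorproduct space-time method needs, as $\lambda\to0$, to reproduce the optimal value with fixed relative accuracy for all targets in $L_2$. The answer is $(\kappa+o(1))\ln^2(1/\lambda)$, where $\kappa=1/(2\pi^2)$ for interior control and $\kappa=1/\pi^2$ for boundary control.

Above this threshold, the lowest order Petrov--Galerkin (Crank--Nicolson) method with $K$ explicitly graded steps approximates the optimal value, the terminal state and, after a postprocessing, the control with a temporal error $O(K^{-2})$ relative to the optimal cost. The estimate is uniform in $\lambda$ and in the target, and needs no CFL condition. Below the threshold by any fixed factor, there is one exactly reachable target for which every stable tensorproduct semi-discretization in time, whatever its mesh or order, overestimates the optimal value by a power of $1/\lambda$.
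\end{abstract}

%====================================================================
\section{Introduction}\label{Sec:1}
%====================================================================
A simultaneous discretization of a parabolic control problem in space and time couples $K$ spatial problems, where $K$ is the number of degrees of freedom in time. Whether this is affordable depends on how small $K$ may be chosen. The question is most pressing for small regularization parameters $\lambda$, which are needed whenever a target is to be met closely.

\paragraph{Space-time variational methods}
Beranek, Reinhold and Urban \cite{BRU} discretize the optimality system of a terminal tracking problem by a tensorproduct Petrov--Galerkin method that is equivalent to the Crank--Nicolson scheme. The constant in their a priori estimate grows like $\lambda^{-2}$. Their experiments suggest something much better: the optimal value is almost attained on very coarse time meshes, and this hardly depends on $\lambda$. Two questions arise. How many degrees of freedom in time does the method really need? And could higher order, adaptivity or a different temporal basis do with fewer?

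If the control acts on the whole domain, the problem splits into scalar ones along the eigenfunctions of the Laplacian. We answer both questions for localized controls, where no such splitting exists and the limit $\lambda\to0$ is severely ill-posed.

\paragraph{Model problem}
Let $I=(0,T)$, let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$-boundary $\Gamma$, and let $\mu\in C^\infty(\Gamma)$ be positive. We treat two kinds of control, each with an exponent $\sigma$.
\begin{itemize}
\item[(I)] \emph{Interior control}, $\sigma:=1$. Here $U:=L_2(\omega)$ for an open set $\omega\subset\Omega$, and
\[
\dot y-\Delta y=1_\omega u\ \text{ in } I\times\Omega,\qquad \partial_\nu y+\mu y=0\ \text{ on } I\times\Gamma .
\]
We assume that, near some point of $\partial\omega\cap\Omega$, the set $\partial\omega$ is a smooth hypersurface with $\omega$ on one side.
\item[(B)] \emph{Boundary control}, $\sigma:=1/2$. Here $U:=L_2(\Gamma_0)$ for a nonempty relatively open set $\Gamma_0\subset\Gamma$, and
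\[
\dot y-\Delta y=0\ \text{ in } I\times\Omega,\qquad \partial_\nu y+\mu y=1_{\Gamma_0}u\ \text{ on } I\times\Gamma .
\]
\end{itemize}

\begin{prob}\label{prob}
Given $y_d\in L_2(\Omega)$ and $0<\lambda<1$, minimize
\[
J(y,u):=\tfrac12\|y(T)-y_d\|_{L_2(\Omega)}^2+\tfrac\lambda2\|u\|_{L_2(I;U)}^2
\]
subject to $y(0)=0$ and the state equation (I) or (B). We write $(\bar y,\bar u)$ for the minimizer and $\bar J$ for the minimum.
\end{prob}

\paragraph{Main results}
Throughout, we set
\[
L:=\ln\frac1\lambda,\qquad \kappa:=\frac1{2\sigma\pi^2},
\]
and $\bar J_\delta$ denotes the minimum of a discretized problem. Fix $\eta\in(0,1)$.
\begin{itemize}
\item If $K$ is large and $K\ge(1+\eta)\kappa L^2$, the Crank--Nicolson method on the mesh \eqref{eq:mesh} satisfies
$|\bar J_\delta-\bar J|\le CK^{-2}\bar J$ for all $y_d\in L_2(\Omega)$, with $C$ independent of $\lambda$. Corresponding bounds hold for the terminal state and a postprocessed control. A sufficiently fine discretization in space adds an error term that does not depend on the time mesh (Theorem \ref{thm:upper}).
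\item There is one exactly reachable target with $\bar J\le\lambda/2$ such that, for small $\lambda$, every stable tensorproduct semi-discretization in time with $K\le(1-\eta)\kappa L^2$ has $\bar J_\delta\ge\lambda^{1-\eta/10}$. The scheme may be chosen with full knowledge of $y_d$ and $\lambda$ (Theorem \ref{thm:lower}).
\end{itemize}
The constant $\kappa$ does not depend on the dimension, the geometry or $T$. The class of schemes (Definition \ref{def:scheme}) contains the continuous and discontinuous Galerkin methods on arbitrary $hp$-meshes in time. For the task of reaching a fixed relative accuracy for all targets, none of them is asymptotically better than the lowest order method of \cite{BRU} on a suitable mesh, not even by a constant factor.

\paragraph{Earlier work}
Second order estimates for Crank--Nicolson methods in optimal control are known for tracking over the whole time interval, with regular data and fixed $\lambda$, see \cite{MV,DHV}. Small penalization parameters and localized controls are central in numerical null controllability \cite{BHL,LW,Zheng}. Errors of size $e^{-c\sqrt K}$, which correspond to $K\sim L^2$, are known for $hp$-time stepping \cite{SS} and for low-rank approximations of Gramians \cite{Op15,Op20}. We are not aware of an earlier result with the constant $\kappa$, or of a lower bound of the above kind. Remarks \ref{rem:diff1}, \ref{rem:diff2} and \ref{rem:diff3} give a detailed comparison and name the ideas that we borrow.

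\paragraph{Organization of the paper}
Section \ref{Sec:2} reduces Problem \ref{prob} to its controllability Gramian. Section \ref{Sec:3} introduces the discretizations and their Gramians. The error estimate is proved in Section \ref{Sec:4} and the lower bound in Section \ref{Sec:5}. Section \ref{Sec:6} contains conclusions and open questions.

%====================================================================
\section{Preliminaries}\label{Sec:2}
%====================================================================
Constants $c,C>0$ may depend on $\Omega$, $\mu$, $T$, the control region, $\eta$ and on parameters fixed in terms of these. They never depend on $\lambda$, on $y_d$ or on the discretization.

\subsection{The state equation}
Let $H:=L_2(\Omega)$ and $V:=H^1(\Omega)$. Norms and inner products without an index are those of the $L_2$-space in question. Let $A$ be the self-adjoint operator in $H$ defined by the form $(\nabla\phi,\nabla\psi)+(\mu\phi,\psi)_{L_2(\Gamma)}$ on $V$. It has compact resolvent and a smallest eigenvalue $a_1>0$. Let $R^*:V\to U$ be the restriction to $\omega$ or the trace on $\Gamma_0$, and let $R:U\to V'$ be its adjoint. Both state equations then read $\dot y+Ay=Ru$. We define the observation map
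\[
F:H\to L_2(0,\infty;U),\qquad (F\varphi)(t):=R^*e^{-tA}\varphi ,
\]
and the self-adjoint \emph{Gramian} $G:H\to H$ by $(G\varphi,\varphi):=\int_0^T\|(F\varphi)(t)\|^2\dd t$.

\begin{proposition}\label{prop:basic}
Let $0<\sigma'<\sigma$. For all $\varphi\in H$,
\begin{gather}
\|F\varphi\|\le C\|A^{-\sigma'/2}\varphi\|,\qquad
\|e^{-TA/2}\varphi\|^2\le C(G\varphi,\varphi),\label{eq:basic}\\
\|F\varphi\|^2=(G\varphi,\varphi)+\|Fe^{-TA}\varphi\|^2\le C(G\varphi,\varphi).\label{eq:FG}
\end{gather}
\end{proposition}
\begin{proof}
We have $\|R^*v\|\le C\|A^{(1-\sigma')/2}v\|$; in case (B) this is the trace theorem in $H^{1-\sigma'}(\Omega)$. Integration in time gives the first bound.

The second bound follows by duality from null controllability in time $T/2$. In case (I) we use the known result that the heat equation with a bounded Robin coefficient on a smooth bounded connected domain can be steered from any state in $L_2$ to zero, in any time, by an $L_2$-control on any nonempty open subset \cite{FI,FGGP}. Case (B) follows by the usual extension argument. Let the state evolve freely until $T/4$, so that it lies in $V$. Enlarge $\Omega$ by a smooth bump over a compact part of $\Gamma_0$, extend $\mu$ smoothly and the state in $H^1$, and steer it to zero from inside the bump. The solution is in $L_2(T/4,T/2;H^2)$, so its Robin trace on $\Gamma$ is an admissible control.

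The identity in \eqref{eq:FG} is the semigroup property, and the inequality follows from \eqref{eq:basic}.
\end{proof}

\subsection{The reduced optimality system}
The adjoint of $u\mapsto y(T)$ is $\varphi\mapsto(F\varphi)(T-\cdot)$. In terms of the residual $p:=y_d-\bar y(T)$, the optimality system is therefore
\begin{equation}\label{eq:opt}
(\lambda+G)p=\lambda y_d,\qquad \bar u(t)=\lambda^{-1}(Fp)(T-t).
\end{equation}
With the norm $\|\varphi\|_\lambda^2:=\lambda\|\varphi\|^2+(G\varphi,\varphi)$, we obtain
\begin{equation}\label{eq:value}
\bar J=\frac{\|p\|_\lambda^2}{2\lambda}
=\frac\lambda2\big((\lambda+G)^{-1}y_d,y_d\big)
=\frac\lambda2\sup_{\varphi\ne0}\frac{(y_d,\varphi)^2}{\lambda\|\varphi\|^2+(G\varphi,\varphi)} .
\end{equation}

%====================================================================
\section{Space-Time Discretization}\label{Sec:3}
%====================================================================
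\subsection{Tensorproduct schemes}
Let $V_h$ be a finite-dimensional subspace of $V$, or $V_h=V$. We denote by $A_h$ the Galerkin operator on $V_h$ and by $\Pi_h$ the $H$-orthogonal projection onto $V_h$. For $V_h=V$ these are $A$ and the identity.

Choose temporal trial functions $\theta^1,\dots,\theta^K\in H^1(I)$ that vanish at $0$, and $L_2(I)$-orthonormal test functions $\xi^1,\dots,\xi^K$. For $y_\delta=\sum_k\theta^k\otimes y_k$ with $y_k\in V_h$ and $u_\delta=\sum_k\xi^k\otimes u_k$ with $u_k\in U$, the Petrov--Galerkin method reads
\begin{equation}\label{eq:scheme}
\sum_{k=1}^K(\bC_{jk}+\bM_{jk}A)y_k=Ru_j\ \text{ in }V_h'\quad(1\le j\le K),
\qquad y_\delta(T)=\sum_{k=1}^K\be_ky_k,
\end{equation}
where $\bC_{jk}=(\dot\theta^k,\xi^j)$, $\bM_{jk}=(\theta^k,\xi^j)$ and $\be_k=\theta^k(T)$. The method only sees the projection of a control onto the temporal test space, so no other control space gives a smaller cost. We shall only use the algebraic form \eqref{eq:scheme}.

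\begin{definition}\label{def:scheme}
A \emph{tensorproduct scheme with $K$ degrees of freedom in time} is given by $\bC,\bM\in\R^{K\times K}$ and $\be\in\R^K$ such that $\bM$ and all $\bC+a\bM$, $a\ge0$, are invertible. Its discrete problem is to minimize
$\frac12\|y_\delta(T)-y_d\|^2+\frac\lambda2\sum_k\|u_k\|^2$ subject to \eqref{eq:scheme}. With $\rho(a):=(\bC+a\bM)^{-\top}\be$ and Euclidean norms, its \emph{stability constant} is
\[
S:=\sup_{a\ge0}\ \max\big\{|\rho(a)|,\ \|\bM(\bC+a\bM)^{-1}\|\big\}.
\]
\end{definition}

For the scalar equation $\dot y+ay=u$, the number $S$ bounds the terminal value of the discrete solution and its projection onto the test space in terms of $\|u\|$. By \emph{stable} we mean only that $S\le1/\lambda$.

\begin{remark}[Examples]\label{rem:examples}
The continuous Galerkin method on any $hp$-mesh reads $\dot y+a\Pi y=u$, where $\Pi$ projects onto the derivatives of the trial functions. Testing with $\Pi y$ gives $a\|\Pi y\|\le\|u\|$. Hence $\|\dot y\|\le2\|u\|$ and $S\le2\max\{1,T\}$. If $\Pi y=0$, then $y$ is a multiple of a Legendre polynomial on each interval and vanishes step by step, so $\bM$ is invertible.

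The discontinuous Galerkin method has $\bM$ equal to the identity. It reads $\dot Y+ay=u$, where $Y$ is the continuous Radau reconstruction of $y$. On each interval $|Y-y|$ is bounded by the jump of $y$, and the squared jumps sum to at most $2(\dot Y,y)$. This gives $\|\dot Y\|\le2\|u\|$ and $\|Y-y\|^2\le2T\|\dot Y\|\,\|y\|$. Since $y(T)=Y(T)$, again $S\le C$.
\end{remark}

The adjoint of $(u_k)_k\mapsto y_\delta(T)$ is $\varphi\mapsto R^*\rho(A_h)\Pi_h\varphi$. Thus the discrete Gramian is given by
\begin{equation}\label{eq:Gd}
(G_\delta\varphi,\varphi)=\sum_{k=1}^K\|R^*\rho_k(A_h)\Pi_h\varphi\|^2 .
\end{equation}
The residual $p_\delta:=y_d-\bar y_\delta(T)$ solves $(\lambda+G_\delta)p_\delta=\lambda y_d$, and the optimal control has the coefficients $\bar u_k=\lambda^{-1}R^*\rho_k(A_h)\Pi_hp_\delta$. The last two formulas in \eqref{eq:value} hold for $\bar J_\delta$ with $G_\delta$ in place of $G$.

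We measure the spatial error by a quantity that does not involve the time mesh:
\[
\eps_h:=\|F-F_h\|,\qquad (F_h\varphi)(t):=R^*e^{-tA_h}\Pi_h\varphi .
\]

\begin{remark}\label{rem:space}
If the Ritz projection $Q_h$ satisfies $\|v-Q_hv\|\le h\|v\|_V$ on $V$, then $\eps_h\le Ch^\sigma$. This is a standard argument \cite{Thomee}. With $z=e^{-tA}\varphi$, the error $d=e^{-tA_h}\Pi_h\varphi-z$ solves $A_h^{-1}\Pi_h\dot d+d=Q_hz-z$ and $\Pi_hd(0)=0$. Testing with $d$ gives $\|d\|_{L_2(0,\infty;H)}\le Ch\|\varphi\|$. In case (B), combine this with $\|d\|_{L_2(0,\infty;V)}\le C\|\varphi\|$ and the multiplicative trace inequality.
\end{remark}

\subsection{The Gramian of the Crank--Nicolson method}
As in \cite{BRU}, take piecewise linear trial functions and piecewise constant test functions. We number the step sizes $\tau_1,\dots,\tau_K$ \emph{backwards from $T$} and put $\beta_k:=2/\tau_k$. Solving the recursion gives
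\begin{equation}\label{eq:rho}
\rho_k(a)=\frac{\sqrt{2\beta_k}}{\beta_k+a}\prod_{j<k}\frac{\beta_j-a}{\beta_j+a}.
\qquad\text{We also set}\qquad
b(a):=\prod_{k=1}^K\frac{\beta_k-a}{\beta_k+a}.
\end{equation}
Let $\psi_k\in L_2(0,\infty)$ be the function whose Laplace transform is $\rho_k$.

\begin{lemma}\label{lem:gram}
For any positive step sizes, the $\psi_k$ are orthonormal. The orthogonal projection $P$ of $L_2(0,\infty;U)$ onto $\operatorname{span}\{\psi_1,\dots,\psi_K\}\otimes U$ satisfies
\[
(G_\delta\varphi,\varphi)=\|PF_h\varphi\|^2,\qquad \|F\varphi-PF\varphi\|=\|Fb(A)\varphi\|\qquad(\varphi\in H).
\]
\end{lemma}
\begin{proof}
We have $|\rho_k(\ii\xi)|^2=2\beta_k/(\beta_k^2+\xi^2)$, so $\|\psi_k\|=1$ by Plancherel's theorem. For $j>k$, the function $\rho_j(z)\rho_k(-z)$ is holomorphic in $\Re z\ge0$ and $O(|z|^{-2})$. Its integral over $\ii\R$ vanishes, so $(\psi_j,\psi_k)=0$. Since $\int_0^\infty\psi_kF_h\varphi\dd t=R^*\rho_k(A_h)\Pi_h\varphi$, the first identity is \eqref{eq:Gd}.

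A telescoping sum shows that $\sum_k\rho_k(a)\rho_k(a')=(1-b(a)b(a'))/(a+a')$. If $\varphi=\sum_j\varphi_j$ is a finite sum of eigenfunctions with eigenvalues $a_j$, then
\[
\|PF\varphi\|^2=\sum_{j,l}\frac{1-b(a_j)b(a_l)}{a_j+a_l}(R^*\varphi_j,R^*\varphi_l)=\|F\varphi\|^2-\|Fb(A)\varphi\|^2 .
\]
Such sums are dense in $H$, which proves the second identity.
\end{proof}

Compare this with \eqref{eq:FG}. For $V_h=V$, the whole effect of the time discretization on the Gramian is that $e^{-Ta}$ is replaced by $b(a)$. This holds although $RR^*$ does not commute with $A$.

\begin{remark}[Relation to existing results]\label{rem:diff1}
The algebra of Lemma \ref{lem:gram} is known from the ADI iteration for Lyapunov equations. The $\psi_k$ form a Takenaka--Malmquist system; see \cite{ORW,MOR} for the iteration in Hilbert spaces and its interpretation as a projection. That the midpoint rule for the Gramian is an ADI iteration is shown in \cite{BF}. In those works the horizon is infinite and $b$ is to be made small. Here the steps must add up to $T$, and $b$ must approximate $e^{-Ta}$.
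\end{remark}

%====================================================================
\section{Error Analysis on a Graded Mesh}\label{Sec:4}
%====================================================================
\subsection{The mesh}
Fix $\eta\in(0,1)$ and $\gamma\in(0,1)$ with $(1-\gamma)^3(1+\eta)>1$. For $K_1:=\lfloor(1-\gamma)K\rfloor$, let
\begin{equation}\label{eq:mesh}
\tau_k:=\frac TK\exp\Big(-\pi\sqrt{2/\sigma}\,\big(\sqrt{K_1}-\sqrt k\big)\Big)\quad(k\le K_1),
\qquad \tau_k:=\tau\quad(K_1<k\le K),
\end{equation}
where $\tau$ is determined by $\sum_k\tau_k=T$. Then $T/K\le\tau\le T/(\gamma K)$, and $\tau$ is the largest step. The mesh depends neither on $\lambda$ nor on $y_d$. Its grading is the tapered exponential clustering known from rational approximation \cite{TNW}.

\begin{lemma}\label{lem:scalar}
Let $\sigma':=(1-\gamma)\sigma$. If $K$ is sufficiently large and $K\ge(1+\eta)\kappa L^2$, then $g(a):=b(a)-e^{-Ta}$ satisfies
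\begin{equation}\label{eq:scalar}
|g(a)|\le CK^{-2}\big(e^{-Ta/2}+\sqrt\lambda\,a^{\sigma'/2}\big)\qquad(a\ge a_1).
\end{equation}
\end{lemma}
\begin{proof}
The assumption means that
\begin{equation}\label{eq:L}
L\le\pi\sqrt{2\sigma K/(1+\eta)}.
\end{equation}
In particular, any term $e^{-cK}$ is bounded by $CK^{-2}\sqrt\lambda$.

Let $a\tau\le1$. The $k$-th factor of $b$ is $\exp(-2\operatorname{artanh}(\tau_ka/2))$, and $0\le2\operatorname{artanh}(x/2)-x\le x^3$ on $[0,1]$. Hence $|g(a)|\le T\tau^2a^3e^{-Ta}\le CK^{-2}e^{-Ta/2}$.

Let $a\tau>1$. Then $e^{-Ta}\le e^{-\gamma K}$, so it suffices to bound $b$. The function $\ell(x):=-\ln|\tanh(x/2)|=2\sum_{j\text{ odd}}e^{-j|x|}/j$ has integral $\pi^2/2$ over $\R$. Fix $D$ so large that $\ell_D:=1_{[-D,D]}\min\{\ell,D\}$ has integral at least $(1-\gamma)\pi^2/2$. Put
\[
x:=\ln\frac{aT}{2K},\qquad\alpha:=\pi\sqrt{2/\sigma},\qquad X:=\alpha\sqrt{K_1}.
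\]
If $x<D$, then $1<a\tau<2e^D/\gamma$, and the at least $\gamma K$ factors with step $\tau$ give $|b(a)|\le e^{-cK}$. Now let $D\le x\le X-D$. The function $k\mapsto\ell_D(x-X+\alpha\sqrt k)$ has total variation at most $2D$, and $\ell_D$ is even. Therefore
\begin{align*}
-\ln|b(a)|&\ge\sum_{k=1}^{K_1}\ell_D(x-X+\alpha\sqrt k)
\ge\frac2{\alpha^2}\int_0^X\ell_D(x-x')(X-x')\dd x'-2D\\
&=\frac\sigma{\pi^2}(X-x)\int_\R\ell_D-2D\ \ge\ \frac{\sigma'}2(X-x)-2D .
\end{align*}
For $x>X-D$ the last expression is negative, so the resulting bound is still valid. Thus $|b(a)|\le Ce^{-\sigma'X/2}a^{\sigma'/2}$ for all $x\ge D$. Finally, \eqref{eq:L} and the choice of $\gamma$ give
\[
\sigma'X\ge(1-\gamma)^{3/2}\pi\sqrt{2\sigma K}-C\ge L+c\sqrt K-C,
\]
so that $e^{-\sigma'X/2}\le CK^{-2}\sqrt\lambda$.
\end{proof}

\subsection{The error estimate}
Lemma \ref{lem:gram} suggests reading the computed $\bar u_k$ as coefficients with respect to the $\psi_k$. Let $K':=K+\lceil\sqrt K\rceil$, put $\tau_k:=T$ for $K<k\le K'$, and define $\rho_k$ and $\psi_k$ for these indices by \eqref{eq:rho}. The \emph{postprocessed control} is
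\begin{equation}\label{eq:post}
\tilde u_\delta(t):=\lambda^{-1}\sum_{k=1}^{K'}\psi_k(T-t)\,R^*\rho_k(A_h)\Pi_hp_\delta\qquad(t\in I).
\end{equation}
Its first $K$ coefficients are the $\bar u_k$. The others are obtained by continuing the discrete adjoint equation for $\lceil\sqrt K\rceil$ steps, once, after the optimization.

\begin{theorem}[Second order, uniformly in $\lambda$]\label{thm:upper}
Consider Problem \ref{prob} and the Crank--Nicolson method on the mesh \eqref{eq:mesh}. There are $C,\eps_0>0$ such that, whenever
\[
K\ge(1+\eta)\,\kappa\ln^2(1/\lambda)\qquad\text{and}\qquad \eps:=K^{-2}+\lambda^{-1/2}\eps_h\le\eps_0,
\]
we have for all $y_d\in L_2(\Omega)$
\[
|\bar J_\delta-\bar J|\le C\eps\,\bar J,\qquad
\|\bar y(T)-\bar y_\delta(T)\|+\sqrt\lambda\,\|\bar u-\tilde u_\delta\|\le C\eps\,\bar J^{1/2}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:basic}, every bounded function $g$ that satisfies \eqref{eq:scalar} obeys
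\begin{equation}\label{eq:mult}
\|Fg(A)\varphi\|\le C\|A^{-\sigma'/2}g(A)\varphi\|
\le CK^{-2}\big(\|e^{-TA/2}\varphi\|+\sqrt\lambda\|\varphi\|\big)\le CK^{-2}\|\varphi\|_\lambda .
\end{equation}
Lemmas \ref{lem:gram} and \ref{lem:scalar} and \eqref{eq:FG} now yield
\[
\big|\|PF\varphi\|^2-(G\varphi,\varphi)\big|=\big|\|Fe^{-TA}\varphi\|^2-\|Fb(A)\varphi\|^2\big|\le CK^{-2}\|\varphi\|_\lambda^2 .
\]
Moreover, $\|P(F_h-F)\varphi\|\le\eps_h\|\varphi\|\le\eps\|\varphi\|_\lambda$. As $G_\delta-G$ is symmetric, it follows that
\begin{equation}\label{eq:rel}
|((G_\delta-G)\varphi,\phi)|\le C\eps\|\varphi\|_\lambda\|\phi\|_\lambda\qquad(\varphi,\phi\in H).
\end{equation}
Choose $\eps_0$ so that $C\eps_0\le1/2$ in \eqref{eq:rel}. The last formula in \eqref{eq:value} then gives the estimate for $\bar J_\delta$. Testing $(\lambda+G_\delta)(p_\delta-p)=(G-G_\delta)p$ with $p_\delta-p$ gives
\begin{equation}\label{eq:p}
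\|p_\delta-p\|_\lambda\le C\eps\|p\|_\lambda=C\eps(2\lambda\bar J)^{1/2}.
\end{equation}
This contains the estimate for the terminal state.

Let $P'$ and $\tilde b$ be the projection and the product that belong to all $K'$ steps. Put $x:=Ta\ge Ta_1$ and $j:=K'-K$. Since $|2-x|/(2+x)\le\exp(-\min\{x,4/x\})$, we have
\[
|\tilde b(a)|\le|b(a)-e^{-x}|+e^{-x}\Big|\frac{2-x}{2+x}\Big|^j\le|b(a)-e^{-x}|+e^{-c\sqrt j}e^{-x/2}.
\]
Hence $\tilde b$ itself satisfies \eqref{eq:scalar}. On $I$ we have $\lambda\bar u(T-\cdot)=Fp$ and $\lambda\tilde u_\delta(T-\cdot)=P'F_hp_\delta$. By Lemma \ref{lem:gram} and \eqref{eq:mult},
\begin{equation}\label{eq:u}
\lambda\|\bar u-\tilde u_\delta\|\le\|p-p_\delta\|_\lambda+\|F\tilde b(A)p_\delta\|+\eps_h\|p_\delta\|
\le\|p-p_\delta\|_\lambda+C\eps\|p_\delta\|_\lambda .
\end{equation}
Together with \eqref{eq:p}, this proves the theorem.
\end{proof}

If $y_d$ is reached exactly by a control $u_d$, then $\bar J\le\frac\lambda2\|u_d\|^2$. In that case the theorem gives $\|\bar u-\tilde u_\delta\|\le C\eps\|u_d\|$. The same reasoning applies to the penalized Hilbert uniqueness method.

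\begin{corollary}[Penalized null control]
Let $y_d=0$ and replace the initial value $0$ by $y_0\in V$, both in Problem \ref{prob} and in the scheme. Under the assumptions of Theorem \ref{thm:upper} with $V_h=V$,
\[
\|\bar u-\tilde u_\delta\|\le CK^{-2}\|y_0\|_V,\qquad \|\bar y_\delta(T)\|\le C\sqrt\lambda\,\|y_0\|_V .
\]
\end{corollary}
\begin{proof}
Now $(\lambda+G)p=-\lambda e^{-TA}y_0$ and $(\lambda+G_\delta)p_\delta=-\lambda b(A)y_0$. By \eqref{eq:basic}, $\|p\|_\lambda\le C\lambda\|y_0\|$. By \eqref{eq:mult} and $\|A^{\sigma'/2}y_0\|\le C\|y_0\|_V$, we have $|((b(A)-e^{-TA})y_0,\varphi)|\le CK^{-2}\|y_0\|_V\|\varphi\|_\lambda$. With \eqref{eq:rel} we obtain $\|p-p_\delta\|_\lambda\le C\lambda K^{-2}\|y_0\|_V$. The claims follow from \eqref{eq:u} and $\sqrt\lambda\|p_\delta\|\le\|p_\delta\|_\lambda$.
\end{proof}

\begin{remark}
(a) The order two cannot be improved. Let $V_h=V$, take any mesh with $\tau_ka_1<2$ for all $k$, and let $\varphi_1$ be the normalized first eigenfunction. Then $0<b(a_1)\le\exp(-Ta_1-T^3a_1^3/(12K^2))$, and hence $((G_\delta-G)\varphi_1,\varphi_1)\ge cK^{-2}$. For $y_d=(\lambda+G_\delta)\varphi_1$, formula \eqref{eq:value} gives $\bar J\ge(1+cK^{-2})\bar J_\delta$.

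(b) The proof of Theorem \ref{thm:upper} uses the geometry only through \eqref{eq:basic}. It therefore also covers $n=1$ and every nonempty open $\omega$, including $\omega=\Omega$.

(c) We make no claim about the piecewise constant control, nor about the cost obtained by inserting $\tilde u_\delta$ into the exact state equation.
\end{remark}

\begin{remark}[Relation to existing results, continued]\label{rem:diff2}
(a) In contrast to \cite{BRU}, we use no discrete inf-sup condition. In the natural norms, that condition is obtained for the Crank--Nicolson pair under a CFL restriction \cite{Andreev}. In Theorem \ref{thm:upper}, $V_h$ may be arbitrarily fine. By Remark \ref{rem:space}, it is enough that $h^\sigma$ is small compared with $\sqrt\lambda$.

(b) The papers \cite{BHL,LW} construct uniformly bounded controls for fully discrete schemes that steer an initial state exponentially close to zero. That is a particularly smooth target, and their results permit much coarser spatial meshes than ours. Theorem \ref{thm:upper} gives a rate of convergence that is uniform in $\lambda$, for every target in $L_2(\Omega)$. Its core \eqref{eq:rel} is a relative estimate. The absolute error $\|G_\delta-G\|$ is of order $K^{-2}$ for $V_h=V$, which may be far larger than $\lambda$.
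\end{remark}

%====================================================================
\section{A Lower Bound for All Tensorproduct Schemes}\label{Sec:5}
%====================================================================
\begin{theorem}[Sharpness of the threshold]\label{thm:lower}
Consider Problem \ref{prob} and let $\eta\in(0,1)$. There are $\lambda_0>0$ and a target $y_d$ with the following properties. The target is reached exactly by a control of norm at most one, so that $\bar J\le\lambda/2$ for all $\lambda$. For every $\lambda\le\lambda_0$ and every tensorproduct scheme with $V_h=V$,
\[
S\le1/\lambda\quad\text{and}\quad K\le(1-\eta)\,\kappa\ln^2(1/\lambda)
\qquad\text{imply}\qquad \bar J_\delta\ge\lambda^{1-\eta/10}.
\]
\end{theorem}

The target will be a sum of oscillating layers of many widths, placed side by side along the edge of the control region. To each scheme we attach a rational function $m$ with $K$ zeros in the right half plane. This function cannot be small at the frequencies of all layers. For a layer at which it is not small, we construct a function $\varphi$ that detects this layer but is almost invisible to $G_\delta$. Inserting $\varphi$ into the discrete version of \eqref{eq:value} gives the result.

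We fix
\[
\theta:=\eta/20,\qquad N:=\lceil4/\theta\rceil .
\]
Spaces are complexified where needed, and $(\cdot,\cdot)$ is extended \emph{bilinearly}. When a scale $r\ge e$ is under discussion, $X\lesssim Y$ means $X\le C(\ln r)^CY$.

\subsection{Layers and the target}
Let $\Sigma$ be a small smooth piece of $\partial\omega\cap\Omega$ in case (I), and of $\Gamma_0$ in case (B). We use normal coordinates $(x',s)\in\Sigma\times(-2s_0,2s_0)$, where $s$ is the signed distance from $\Sigma$. In case (I) this neighborhood lies compactly in $\Omega$ and meets $\omega$ in $\{s<0\}$. In case (B) it meets $\Omega$ in $\{s>0\}$. Let $\Theta\in C_c^\infty(-s_0,s_0)$ be real and equal to one on $[-s_0/2,s_0/2]$.

For each integer $j\ge2$, choose at most $Cj^{16}$ points in
\[
\{e^{x+\ii\vartheta}:\ j\le x\le j+1,\ 0\le\vartheta\le\pi/4-j^{-2}\}
\]
that are $j^{-8}$-dense with respect to $(x,\vartheta)$. Pair each point with both $\zeta=1$ and $\zeta=\ii$, and enumerate all pairs by increasing $j$ as $(w_l,\zeta_l)$, $l\ge1$. With $r_l:=|w_l|$ we have $l\le C(\ln r_l)^{17}$, and
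\begin{equation}\label{eq:sum}
\sum_l(\ln r_l)^{k}r_l^{-\theta}<\infty\qquad\text{for every }k .
\end{equation}
Since $n\ge2$, a compact part of $\Sigma$ contains pairwise disjoint coordinate balls $\Sigma_l$ of radius $cl^{-2}$. By scaling, there are real $\chi_l\in C_c^\infty(\Sigma_l)$ with $\int_\Sigma\chi_l^2=1$ whose derivatives of any fixed order are bounded by $Cl^C$. Put $\cT_l:=\Sigma_l\times(0,2s_0)$.

Fix $l$ and write $r=r_l$. We use the classical progressing wave ansatz. Define $\alpha_0,\dots,\alpha_N$ by the ordinary differential equations
\[
\big(2\partial_s+(\Delta s)\big)\alpha_j=-\Delta\alpha_{j-1},\qquad \alpha_{-1}:=0,
\]
with $\alpha_0=\chi_l$ and $\alpha_j=0$, $j\ge1$, on $\Sigma$. They vanish for $x'\notin\operatorname{supp}\chi_l$, and their derivatives of any fixed order are $\lesssim1$. For a function $f$ of one variable, put
\[
Ef:=\Theta(s)\sum_{j=0}^N\alpha_jf^{(N-j)}(s).
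\]
Since $\Delta(\alpha f)=\alpha f''+(2\partial_s\alpha+\alpha\Delta s)f'+(\Delta\alpha)f$, the sum telescopes:
\[
\Delta Ef-Ef''=\Theta\,(\Delta\alpha_N)f+[\Delta,\Theta]\sum_{j=0}^N\alpha_jf^{(N-j)} .
\]
For each fixed $k$ this gives
\begin{equation}\label{eq:res}
\|\Delta Ef-Ef''\|_{H^k(\cT_l)}\lesssim\|f\|_{H^k(0,s_0)}+\|f\|_{H^{k+N+1}(s_0/2,s_0)} .
\end{equation}

\begin{lemma}[Reachable layers]\label{lem:layer}
For each $l$ there are $g_l\in U$ and a function $v_l$, supported over $\Sigma_l$ and equal to $\Theta e^{-w_ls}\sum_j\alpha_j(-w_l)^{-j}$ for $s>0$, such that $y_l:=(w_l^2+A)^{-1}Rg_l$ satisfies
\[
\|y_l-v_l\|\lesssim r_l^{-N},\qquad
|(y_l,\varphi)|\lesssim r_l^{\sigma-1/2}(G\varphi,\varphi)^{1/2}\quad\text{for all real }\varphi\in H .
\]
\end{lemma}
\begin{proof}
Write $w=w_l$, $r=r_l$, and let $f(s):=(-w)^{-N}e^{-ws}$. In case (B), put $v_l:=Ef$ and $g_l:=(\partial_\nu+\mu)v_l$. In case (I), put $v_l:=Ef$ for $s\ge0$ and $v_l:=\Theta(rs)Ef$ for $s<0$, and let $g_l:=((w^2-\Delta)v_l)|_\omega$. Then $\|g_l\|\lesssim r$ in the first case and $\|g_l\|\lesssim r^{3/2}$ in the second; that is, $\|g_l\|\lesssim r^{\sigma+1/2}$. In both cases
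\[
(w^2+A)(v_l-y_l)=1_{\cT_l}(w^2-\Delta)v_l .
\]
By \eqref{eq:res} and $\Re w\ge r/\sqrt2$, the right-hand side has norm $\lesssim r^{-N}$. As $\Re w^2>0$, the first claim follows. Next,
\[
|(y_l,\varphi)|=\Big|\int_0^\infty e^{-w^2t}\big(g_l,(F\varphi)(t)\big)\dd t\Big|\le(2\Re w^2)^{-1/2}\|g_l\|\,\|F\varphi\| .
\]
The second claim follows from $\Re w^2\ge cr^2/(\ln r)^2$ and \eqref{eq:FG}.
\end{proof}

We define the target by
\begin{equation}\label{eq:target}
y_d:=c_0\sum_{l\ge1}r_l^{1/2-\sigma-\theta}\,\Re(\zeta_ly_l).
\end{equation}
By Lemma \ref{lem:layer} and \eqref{eq:sum}, we have $\sum_lr_l^{1/2-\sigma-\theta}\|y_l\|<\infty$, and we can fix $c_0>0$ such that $(y_d,\varphi)^2\le(G\varphi,\varphi)$ for all real $\varphi$. The Riesz theorem, applied to the functional $F\varphi|_I\mapsto(y_d,\varphi)$, gives a control of norm at most one that reaches $y_d$.

\subsection{A rational function attached to the scheme}
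From now on, $\lambda$ is small and a scheme as in Theorem \ref{thm:lower} is given. Note that $K\le L^2$. The real polynomial $\det(\bC+a\bM)$ has degree $K$ and no zeros in $[0,\infty)$. It is thus a multiple of $\prod_{k=1}^K(a+z_k^2)$, where $z_k=|z_k|e^{\ii\vartheta_k}$, $|\vartheta_k|<\pi/2$, and the family $(z_k)$ is invariant under conjugation. Let $\vartheta_k'$ be the point of $[-\pi/4,\pi/4]$ nearest to $\vartheta_k$, put $z_k':=|z_k|e^{\ii\vartheta_k'}$, and define
\[
m(w):=\prod_{k=1}^K\frac{z_k^2-w^2}{(z_k'+w)^2}.
\]
This function has real coefficients. By the symmetry under conjugation,
$|m(\ii\xi)|=\prod_k|z_k^2+\xi^2|/|(z_k')^2+\xi^2|\le1$ for real $\xi$. Hence $|m|\le1$ in $\Re w\ge0$.

\begin{lemma}\label{lem:newman}
For sufficiently small $\lambda$ there is a point $w_l$ with $\frac12\lambda^{-\theta}\le r_l\le2\lambda^{-1}$ such that
\[
|m(w_l)|\ge\tfrac12r_l^\sigma\lambda^{1/2-3\theta},\qquad
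|m(w)|\le2|m(w_l)|\quad\text{for }|w-w_l|\le L^{-7}r_l .
\]
\end{lemma}
\begin{proof}
Since $K\le L^2$, we can choose $\vartheta\in[\frac\pi4-\frac2L,\frac\pi4-\frac1L]$ at distance at least $L^{-4}$ from all $\vartheta_k$. For $|\psi|\le\pi$, expanding the logarithm in powers of $e^{-|x|}$ gives
\[
\int_\R\ln\frac{|e^x+e^{\ii\psi}|}{e^x+1}\dd x=2\sum_{j\ge1}(-1)^{j+1}\frac{\cos j\psi-1}{j^2}=-\frac{\psi^2}2 .
\]
The $k$-th factor of $m$ therefore contributes
\[
\tfrac12(\vartheta-\vartheta_k)^2+\tfrac12(\pi-|\vartheta-\vartheta_k|)^2-(\vartheta-\vartheta_k')^2
\]
to $-\int_\R\ln|m(e^{x+\ii\vartheta})|\dd x$. The mean of the contributions of $z_k$ and $\bar z_k$ is
\[
\frac{\pi^2}2-\pi\max\{\vartheta,|\vartheta_k|\}+\vartheta_k^2-(\vartheta_k')^2\le\frac{\pi^2}2-\pi\vartheta\le\frac{\pi^2}4+\frac{2\pi}L .
\]
For $|\vartheta_k|>\pi/4$ we have used that $t^2-\pi t$ decreases on $[\pi/4,\pi/2]$. The bound on $K$ yields
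\begin{equation}\label{eq:jensen}
-\int_\R\ln|m(e^{x+\ii\vartheta})|\dd x\le\Big(1-\eta+\frac CL\Big)\frac{L^2}{8\sigma}.
\end{equation}

Suppose that $-\ln|m(e^{x+\ii\vartheta})|>(\frac12-3\theta)L-\sigma x$ for all $x$ between $\theta L$ and $(\frac12-3\theta)L/\sigma$. As $|m|\le1$, the left-hand side of \eqref{eq:jensen} would be at least
\[
\frac{(\frac12-3\theta-\sigma\theta)^2L^2}{2\sigma}\ge(1-16\theta)\frac{L^2}{8\sigma}.
\]
This is impossible for large $L$, because $16\theta<\eta$. Hence there is $w_*=e^{x+\ii\vartheta}$ with $\theta L\le x\le L$ and $|m(w_*)|\ge|w_*|^\sigma\lambda^{1/2-3\theta}$.

All zeros and poles of $m$ have distance at least $cL^{-4}|w_*|$ from $w_*$. On the disc $|w-w_*|\le3L^{-7}|w_*|$ we thus have $|m'/m|\le CL^6/|w_*|$, and so $m(w)=m(w_*)(1+O(1/L))$. For large $L$, the integer $j:=\lfloor x\rfloor$ satisfies $j^{-2}\le1/L$ and $j^{-8}\le CL^{-8}$. Hence some $w_l$ lies within $L^{-7}|w_*|$ of $w_*$, and this point has the required properties.
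\end{proof}

\subsection{An almost invisible terminal datum}
Let $w_l$ be as in Lemma \ref{lem:newman} and $r:=r_l$. Then $\ln r$ is comparable with $L$, so $K\lesssim1$. Put
\[
\Xi(w):=\Big(\frac{w}{(1+w)^2}\Big)^{3N},\qquad
\Lambda:=(-w_l^2/r^2)^N\,m(w_l)\,\Xi(w_l/r).
\]
The point $w_l$ occurs with both values of $\zeta$. We choose its index $l$ such that
\begin{equation}\label{eq:Lambda}
|\Re(\zeta_l\Lambda)|\ge|\Lambda|/\sqrt2\ge c\,|m(w_l)| .
\end{equation}
From now on, $E$ is the operator that belongs to this index.

\begin{lemma}\label{lem:profile}
Let $g$ be a scalar or vector-valued polynomial divided by $\prod_k(z_k'+w)^2$, and let $|g|\le B$ on $\ii\R$. Then
\[
f_g(s):=\frac1{2\pi}\int_\R g(\ii\xi)\,\Xi(\ii\xi/r)\,(\ii\xi)^{-N}e^{\ii\xi s}\dd\xi
\]
vanishes for $s\le0$, and
\begin{equation}\label{eq:profile}
\|s^kf_g^{(j)}\|_{L_2(\R)}\lesssim B\,r^{j-k-N+1/2}\qquad(0\le j\le3N+2,\ 0\le k\le N+1).
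\end{equation}
\end{lemma}
\begin{proof}
Let $B=1$. The function $g(w)\Xi(w/r)w^{-N}$ is holomorphic in $\Re w\ge0$ and $O(|w|^{-4N})$, which gives the first claim. By the maximum principle, $|g|\le1$ for $\Re w\ge0$. The same principle in the left half plane gives
\[
|g(w)|\le\prod_{k=1}^K\frac{|\overline{z_k'}-w|^2}{|z_k'+w|^2}\le\prod_{k=1}^K\Big(1+\frac{2|\Re w|}{|z_k'+w|}\Big)^2\qquad(\Re w<0).
\]
If $|w-\ii\xi|\le|\xi|/(2K)$, then $|z_k'+w|\ge|\xi|/5$, because $|\vartheta_k'|\le\pi/4$. Thus $|g|\le(1+5/K)^{2K}\le e^{10}$ on this disc. Cauchy's estimate and $K\lesssim1$ show that
\[
\big|\partial_\xi^k\big(g(\ii\xi)\Xi(\ii\xi/r)\xi^{j-N}\big)\big|\lesssim|\xi|^{j-k-N}\min\{|\xi|/r,\,r/|\xi|\}^{3N}.
\]
Plancherel's theorem now gives \eqref{eq:profile}.
\end{proof}

We define the real functions
\[
\Phi:=Ef_m\in H_0^{2N+2}(\cT_l),\qquad \varphi:=r^{-2N-1/2}A^N\Phi .
\]
Here and below we use that extension by zero maps $H_0^k(\cT_l)$ into $D(A^{k/2})$ with a norm independent of $l$, that $A$ acts as $-\Delta$ on these functions for $k\ge2$, and that $R^*$ vanishes on $H_0^1(\cT_l)$.

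\begin{lemma}\label{lem:invisible}
We have $\|\Phi\|\lesssim r^{1/2}$, $\|\varphi\|\lesssim1$ and $(G_\delta\varphi,\varphi)\lesssim\lambda$.
\end{lemma}
\begin{proof}
The first two bounds follow from \eqref{eq:profile}. By Cramer's rule, $g(w):=\rho(-w^2)m(w)$ is admissible in Lemma \ref{lem:profile} with $B=S$. Put $Z:=Ef_g$ and $Q:=\Delta Ef_g-Ef_g''$. The components of $Z$ lie in $H_0^{2N+2}(\cT_l)$ and those of $Q$ in $H_0^{2N+1}(\cT_l)$. We apply \eqref{eq:res}, and use \eqref{eq:profile} with $k=0$ for its first term and with $k=N+1$ for its second. This gives
\[
\|Q\|_{H^{2N+1}}\lesssim S\,r^{N+3/2}.
\]
From $(\bC^\top-w^2\bM^\top)g=\be\,m$ we obtain $\bC^\top f_g-\bM^\top f_g''=\be f_m$. Applying $E$ gives $(\bC^\top+\bM^\top A)Z=\be\,\Phi-\bM^\top Q$, that is,
\[
\rho(A)\Phi=Z+(\bC^\top+\bM^\top A)^{-1}\bM^\top Q .
\]
The operator in front of $Q$ commutes with $A$, and its norm is at most $S$ by the spectral theorem. Moreover, $R^*A^NZ=0$. Hence
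\[
(G_\delta\varphi,\varphi)^{1/2}=\|R^*\rho(A)\varphi\|\le Cr^{-2N-1/2}S\,\|A^{N+1/2}Q\|\lesssim S^2r^{1-N}\le C\lambda,
\]
because $S\le1/\lambda$, $r\ge\lambda^{-\theta}/2$ and $\theta(N-1)\ge3$.
\end{proof}

\begin{lemma}\label{lem:detect}
For sufficiently small $\lambda$ we have $|(y_d,\varphi)|\ge c\lambda^{1/2-2\theta}$.
\end{lemma}
\begin{proof}
Let $i$ be any index. For $k<N$, we test $(w_i^2+A)y_i=Rg_i$ with $A^k\Phi$ and use $R^*A^k\Phi=0$. By induction,
\begin{equation}\label{eq:shift}
(y_i,\varphi)=r^{-1/2}(-w_i^2/r^2)^N(y_i,\Phi).
\end{equation}

\emph{The other layers.} Let $i\ne l$. If $r_i\le\sqrt r$, then \eqref{eq:shift} gives $|(y_i,\varphi)|\lesssim r^{-N}\|y_i\|$. If $r_i>\sqrt r$, we use that $v_i$ and $\varphi$ have disjoint supports. By Lemma \ref{lem:layer},
$|(y_i,\varphi)|\le C(\ln r_i)^Cr^{-N/2}\|\varphi\|$. In view of \eqref{eq:sum} and $\sigma\ge1/2$, all terms with $i\ne l$ in \eqref{eq:target} together contribute $\lesssim r^{-N/2}$ to $|(y_d,\varphi)|$.

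\emph{The layer $l$.} Let $\mathcal J$ be the Jacobian of the normal coordinates, so that $\mathcal J=1$ on $\Sigma$. Then
\[
(v_l,\Phi)=\sum_{i,j=0}^N(-w_l)^{-i}\int_0^\infty c_{ij}(s)\,e^{-w_ls}f_m^{(N-j)}(s)\dd s,
\qquad c_{ij}:=\Theta^2\int_\Sigma\alpha_i\alpha_j\mathcal J\dd x' .
\]
The $c_{ij}$ and their derivatives up to order $N$ are $\lesssim1$, and $c_{00}(0)=1$. Replace each $c_{ij}$ by its Taylor polynomial of degree $N-1$ at $0$. By \eqref{eq:profile} with $k=N$ and the Cauchy--Schwarz inequality, the error is $\lesssim r^{-N}$. The remaining integrals are
\[
\int_0^\infty s^ke^{-w_ls}f_m^{(N-j)}(s)\dd s=(-\partial_w)^k\big[w^{-j}m(w)\Xi(w/r)\big]_{w=w_l}.
\]
By Lemma \ref{lem:newman} and Cauchy's estimate, their moduli are $\lesssim r^{-j-k}|m(w_l)|$. The term with $i=j=k=0$ equals $m(w_l)\Xi(w_l/r)$, and all others are $\lesssim r^{-1}|m(w_l)|$. Since $|(y_l-v_l,\Phi)|\lesssim r^{1/2-N}$, formula \eqref{eq:shift} gives
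\[
|(y_l,\varphi)-r^{-1/2}\Lambda|\lesssim r^{-3/2}|m(w_l)|+r^{-N}.
\]

We combine both parts with \eqref{eq:target} and \eqref{eq:Lambda}, and recall that $\varphi$ is real. For small $\lambda$,
\[
|(y_d,\varphi)|\ge c\,r^{-\sigma-\theta}|m(w_l)|-CL^Cr^{-N/2}\ge c\lambda^{1/2-2\theta}-CL^C\lambda^2 .
\]
The last step uses Lemma \ref{lem:newman} and $\theta N\ge4$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The target \eqref{eq:target} depends neither on $\lambda$ nor on the scheme. The discrete version of \eqref{eq:value} and Lemmas \ref{lem:invisible} and \ref{lem:detect} give
\[
\bar J_\delta\ge\frac\lambda2\,\frac{(y_d,\varphi)^2}{\lambda\|\varphi\|^2+(G_\delta\varphi,\varphi)}\ge cL^{-C}\lambda^{1-4\theta}.
\]
For small $\lambda$ this is at least $\lambda^{1-2\theta}=\lambda^{1-\eta/10}$. All smallness conditions on $\lambda$ were independent of the scheme.
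\end{proof}

\begin{corollary}[The number of degrees of freedom in time]\label{cor:law}
For Problem \ref{prob}, let $K(\lambda,y_d)$ be the least $K$ for which some tensorproduct scheme with $V_h=V$ and $S\le1/\lambda$ satisfies $|\bar J_\delta-\bar J|\le\bar J/2$. Then
\[
\lim_{\lambda\to0}\ \sup_{y_d\in H}\frac{K(\lambda,y_d)}{\ln^2(1/\lambda)}
=\sup_{y_d\in H}\ \liminf_{\lambda\to0}\frac{K(\lambda,y_d)}{\ln^2(1/\lambda)}
=\begin{cases}1/(2\pi^2)&\text{in case {\rm(I)}},\\ 1/\pi^2&\text{in case {\rm(B)}}.\end{cases}
\]
The same holds with any fixed positive tolerance in place of $1/2$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:upper} and Remark \ref{rem:examples}, $\limsup_{\lambda\to0}\sup_{y_d}K(\lambda,y_d)/L^2\le(1+\eta)\kappa$. By Theorem \ref{thm:lower}, $\sup_{y_d}\liminf_{\lambda\to0}K(\lambda,y_d)/L^2\ge(1-\eta)\kappa$. Now let $\eta\to0$.
\end{proof}

\begin{remark}[Relation to existing results, continued]\label{rem:diff3}
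(a) Zheng \cite{Zheng} showed that the time-discrete heat equation with a localized control is not even approximately controllable. The obstruction is that discrete terminal states solve an elliptic equation of finite order away from the control region. Theorem \ref{thm:lower} measures this obstruction sharply and for all stable tensorproduct schemes.

(b) For finitely many scalar controls, $G_\delta$ has rank at most $K\dim U$, and the relevant quantities are the eigenvalues of the Gramian. These decay at least like $e^{-c\sqrt k}$, see \cite{Op15}. Here $U$ is infinite-dimensional, so counting ranks gives no information.

(c) The logarithmic integral in Lemma \ref{lem:newman} goes back to Newman's lower bound for the rational approximation of $|x|$, see \cite{Newman}. We apply it in the variable $w$ with $w^2=-a$, on a ray close to $\arg w=\pi/4$. Moving the poles from $-z_k$ to $-z_k'$ is what allows us to assume stability for real $a$ only.
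\end{remark}

%====================================================================
\section{Summary, conclusions and outlook}\label{Sec:6}
%====================================================================
For terminal tracking with the heat equation and the controls (I) or (B), we have shown the following.
\begin{itemize}
\item The Crank--Nicolson method changes the Gramian only by replacing $e^{-Ta}$ with a rational function. This is a structural reason for accurate optimal values on coarse time meshes, as observed in \cite{BRU}.
\item With $K\ge(1+\eta)\kappa\ln^2(1/\lambda)$ graded steps, its relative error in time is $O(K^{-2})$, uniformly in $\lambda$ and in the target.
\item With $K\le(1-\eta)\kappa\ln^2(1/\lambda)$, all stable tensorproduct semi-discretizations in time fail for one and the same reachable target.
\end{itemize}

The results are asymptotic, and we have not tested them numerically. The lower bound does not cover methods whose time mesh varies in space, such as unstructured space-time finite elements. It also does not apply to $\omega=\Omega$. Both proofs rely on a linear, time-independent state equation and on the absence of constraints. It remains open what the threshold is for time-dependent coefficients, for control constraints, or with an additional tracking term over the whole time interval.

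\end{document}
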